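\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\supp}{\operatorname{supp}}

\title{Tight Hardness of Approximation for\\ Value of Information in Naive Bayes Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bayesian active learning for decision making selects tests until a good action can be identified. This work determines how well that can be done in polynomial time when tests are noisy and several actions may be acceptable under one hypothesis. Consider an explicitly given naive Bayes model with $n$ hypotheses and $m$ tests. Unless NP has randomized quasi-polynomial-time algorithms, the expected number of tests needed to certify an optimal action cannot be approximated within $(m+n)^{1-\gamma}$, for any $\gamma>0$. This holds for binary tests, unit costs and a uniform prior, and it raises the known lower bound from logarithmic to almost linear. The hardness persists when certainty is not required. To come within $\varepsilon$ of the best risk attainable with $k$ tests, an efficient policy needs, in the worst case, $\varepsilon^{-2+o(1)}$ times as many tests, and $\varepsilon^{-1+o(1)}$ times as many when that risk is zero. All three exponents are optimal. The proof uses the noise in the tests as the random oracle of a computationally sound proof system, so that a cheap decision is a proof of satisfiability.
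\end{abstract}

\section{Introduction}
\label{sec:intro}

Observations are usually collected in order to act. A learner can therefore stop testing once all remaining hypotheses share an optimal action, which may happen long before the true hypothesis is identified. The saving can be large. Can an efficient algorithm realize it? Approximation guarantees are known for noiseless tests, and for noisy tests when each hypothesis has one correct answer. For noisy tests and general losses, it has remained unknown whether a polylogarithmic guarantee is possible.

A small example shows where the difficulty lies. One of many sensors is stuck at an unknown value, and the others return fair coin flips. Each available action is unsafe under a short list of faults, such as ``sensor 3 is stuck at $-1$'' and ``sensor 8 is stuck at $+1$''. Reading $+1$ from sensor 3 and $-1$ from sensor 8 proves that this action is safe, while revealing almost nothing about the fault. When the lists are longer, an action chosen in advance is unlikely to be certified. The learner has to choose sensors on which the noise will spell out \emph{some} listed pattern.

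This paper shows that such a list can encode a proof system. If a given formula is satisfiable, a learner who knows a satisfying assignment finds a listed pattern after reading very few sensors. If it is unsatisfiable, every learner has to read a constant fraction of them.

There are three contributions. First, it is shown to be quasi-NP-hard to distinguish instances in which $m^\gamma$ of the $m$ tests always certify an optimal action from instances in which $\Omega(m)$ tests are needed on average. Second, the same gap is proved for random classification noise, even when an excess risk of nearly $m^{-1/2}$ is tolerated. Third, these gaps are shown to give the exact exponents for efficient policies, both in the number of hypotheses and in the excess risk. The lower bounds are the main results. The matching upper bounds use simple greedy rules and serve to establish tightness.

Section~\ref{sec:related} reviews earlier guarantees and the origins of the techniques. Section~\ref{sec:theory} defines the problem and an intermediate pattern-search problem, and proves the two gap theorems from the hardness of pattern search. Section~\ref{sec:discussion} describes the scope of the results, and Section~\ref{sec:conclusion} concludes. Appendix~\ref{app:pattern} proves the hardness of pattern search, and Appendix~\ref{app:other} contains the remaining proofs.

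\section{Related work}
\label{sec:related}

The value of information is the reduction in Bayes risk obtained by observing before acting \cite{howard}. Krause and Guestrin \cite{kg} showed that computing it is \#P-hard in naive Bayes models, and that optimizing it is $\mathrm{NP}^{\mathrm{PP}}$-hard on polytrees. Chen and Waggoner \cite{cw} proved strong lower bounds for selecting signals when the information structure is accessed through an oracle. Berker et al.\ \cite{berker} proved $1-1/e$ hardness for a value-of-perfect-information problem in extensive form. These results do not exclude a policy that matches the optimal risk in an explicit naive Bayes model by using polylogarithmically many times more tests.

Guarantees of that kind are the subject of the literature on optimal decision trees. For noiseless tests, identifying the hypothesis or its class has an $O(\log n)$-approximation \cite{gnr,cls}, and an $\Omega(\log n)$ factor is NP-hard \cite{chak}. Decision region determination allows several acceptable actions per hypothesis \cite{javdani,direct}. Navidi et al.\ \cite{navidi} obtain the ratio $O(\log n+\min\{d,r\log d\})$ for its noiseless version, where each action is acceptable for at most $d$ hypotheses and each hypothesis accepts at most $r$ actions. The logarithmic bound of \cite{chak} appears to be the strongest previous hardness result for this problem, with or without noise.

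Noisy tests have been studied in \cite{gkr,chkk,eced,jia}. For determining a class under random classification noise of rate $\nu$, Chen et al.\ \cite{eced} obtain a bicriteria guarantee with overhead $(1-2\nu)^{-2}$ times logarithmic factors. Jia et al.\ \cite{jia} consider outcomes that are either deterministic or fair coin flips, and give ratios that depend on the number of random entries. The hard instances below use these two noise models, with losses that need not assign a single correct action to each hypothesis.

The main tools come from cryptography and proof complexity. Appendix~\ref{app:cert} is Micali's computationally sound proof system \cite{micali}, which builds on Kilian's protocol \cite{kilian}, analyzed by the standard extraction argument \cite{valiant}. Simulating many random bits by sparse parities of a few is the idea behind domain extension \cite{mt} and hardness condensation \cite{razborov}. Appendix~\ref{app:condense} uses a linear-algebraic variant of the associated closure arguments \cite{ahi}. Earlier hardness results for constructing decision trees include \cite{ar,kst}. They concern tree size, whereas the reductions here require an almost linear gap in depth on uniformly random inputs.

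\section{Theory}
\label{sec:theory}

This section derives the lower bounds from a single statement about fair coins. Each of the two reductions hides those coins in the noise of a naive Bayes model. Instances are assumed to be sufficiently large throughout.

\subsection{Testing problems}

An instance consists of a hypothesis $\Theta$ with a known prior on $n$ values, tests $X_1,\dots,X_m$ with finitely many outcomes, a finite set of actions, and a loss $\ell(a,\theta)\in[0,1]$. The tests are independent given $\Theta$. The prior, the likelihoods and the loss are explicit tables of rationals, of total length $N$. Noise is persistent, so repeating a test gives nothing new.

A policy performs tests adaptively, possibly at random, and then outputs an action. Its \emph{cost} is the expected number of tests, and its \emph{risk} is the expected loss. Let $R_k$ be the least risk of a policy that never performs more than $k$ tests.

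\begin{definition}[Certification]
A history is \emph{certified} if some action has zero loss on the whole support of the posterior. An instance is \emph{feasible} if performing all tests gives a certified history almost surely. For a feasible instance, $\OPT$ is the least cost of a policy of risk zero.
\end{definition}

A testing rule admits risk zero exactly when it almost surely stops at a certified history. This is the stopping condition of decision region determination \cite{javdani}, and a finite case of the common-action criterion for Bayes sufficiency \cite[Proposition A.2]{sev}.

\subsection{Pattern search}

\begin{definition}[Patterns and readers]
A \emph{pattern} on $s$ coins is a map $a:\dom a\to\{\pm1\}$ with $\emptyset\ne\dom a\subseteq[s]$. Its size is $|a|=|\dom a|$. A \emph{$K$-reader} adaptively reads at most $K$ coordinates of $x\in\{\pm1\}^s$. It \emph{finds} $a$ if it reads every $t\in\dom a$ and sees $x_t=a_t$ each time.
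\end{definition}

Readers know the list of patterns and have unlimited computational power.

\begin{theorem}[Hardness of pattern search]
\label{thm:pattern}
Fix $\gamma\in(0,1)$. There is a randomized reduction that maps a 3CNF formula $\psi$ to a list $\mathcal P$ of patterns on $s=2^D$ coins, where $|\psi|\le s\le|\psi|^{O(1)}$. The patterns have size at most $w=O(D^6)$, and the running time is $2^{O(D^6)}$. With probability $1-o(1)$, the following hold.
\begin{enumerate}
\item If $\psi$ is satisfiable, some $s^\gamma$-reader finds a pattern of $\mathcal P$ on every $x$.
\item If $\psi$ is unsatisfiable, every $(s/4)$-reader finds a pattern of $\mathcal P$ with probability at most $1/s$ over uniform $x$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:pattern}. Below, a promise problem is called \emph{quasi-NP-hard} if 3SAT reduces to it in randomized time $2^{(\log|\psi|)^{O(1)}}$ with error $o(1)$.

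\subsection{Hardness of certification}

A list $\mathcal P$ on $s$ coins defines the following \emph{sensor instance}. The prior is uniform on $3s$ hypotheses: the pairs $(t,b)\in[s]\times\{\pm1\}$, and the symbols $\bar t$ for $t\in[s]$. There are $2s$ tests. The test $X_t$ equals $b$ under $(t,b)$ and is a fair sign under all other hypotheses. The test $Y_t$ equals $\mathbf 1\{\Theta=\bar t\}$.

Each $a\in\mathcal P$ is an action, with loss one on $\{(t,-a_t):t\in\dom a\}$ and zero elsewhere. Two further actions declare that $\Theta$ is a pair and that $\Theta$ is a symbol, each with zero-one loss. Finding a pattern certifies the corresponding action. Performing all the tests $Y_t$ certifies one of the two further actions, so the instance is feasible.

\begin{lemma}
\label{lem:sensor}
Let $1\le K\le s/4$ be an integer, and suppose that every $K$-reader finds a pattern with probability at most $1/8$ on uniform coins. Then every policy of cost at most $K/25$ on the sensor instance has risk at least $1/(4s)$.
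\end{lemma}

\begin{proof}
The vector $X$ is uniform given $\Theta\in\{(t,1),(t,-1)\}$, and also given $\Theta=\bar t$. Hence $X$ is uniform and independent of $Y$. Consider three events.

The policy performs more than $K$ tests with probability at most $1/25$, by Markov's inequality. Its first $K$ tests find a pattern with probability at most $1/8$, since fixing $Y$ and the internal randomness turns them into a $K$-reader. Its first $K$ tests reveal some $Y_t=1$ with probability at most $K/(3s)\le1/12$. To see this, fix $X$ and the internal randomness, and take a union bound along the run in which every $Y$-test returns zero.

With probability at least $3/4$, none of these events occurs. In that case let $I$ index the $X$-tests performed, and multiply the likelihoods of the final history by $2^{|I|}$. The pair $(t,b)$ gets weight $1$ if $t\notin I$, and weight $2\cdot\mathbf 1\{X_t=b\}$ if $t\in I$. The symbol $\bar t$ gets weight $1$ if $Y_t$ was not performed, and weight $0$ otherwise. The weights sum to at most $3s$.

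No pattern has been found and some $Y$-test has not been performed. Every action therefore has loss one on a hypothesis of weight at least one, and its posterior risk is at least $1/(3s)$.
\end{proof}

\begin{theorem}[Gap for certification]
\label{thm:cert}
For every $\gamma\in(0,1)$, it is quasi-NP-hard to distinguish feasible instances of the following two kinds.
\begin{enumerate}
\item Some policy has risk zero and never performs more than $m^\gamma$ tests.
\item Every policy of cost at most $m/200$ has risk at least $1/(2m)$. In particular, $\OPT>m/200$.
\end{enumerate}
The instances have a uniform prior on $n=3m/2$ hypotheses, a $\{0,1\}$-valued loss, and $\log N=O(\log^6m)$. Under each hypothesis, each test is deterministic or a fair coin.
\end{theorem}

\begin{proof}
Take the sensor instance of the list in Theorem~\ref{thm:pattern}, so that $m=2s$. In the satisfiable case, run the reader and output the pattern it finds. In the unsatisfiable case, apply Lemma~\ref{lem:sensor} with $K=s/4$.
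\end{proof}

\subsection{Hardness under random classification noise}

In the sensor instance, each test strongly affects the likelihood of very few hypotheses. The second reduction spreads a comparable amount of information over all hypotheses. This removes zero likelihoods, and it enlarges the risk gap from order $1/m$ to nearly $1/\sqrt m$.

\begin{theorem}[Gap for approximate risk]
\label{thm:risk}
For every $\gamma\in(0,1)$, the following is quasi-NP-hard. Given an instance and numbers $\rho$ and $\Delta\ge m^{-1/2}(\log m)^{-O(1)}$, distinguish between two cases.
\begin{enumerate}
\item Some policy has risk at most $\rho$ and never performs more than $m^\gamma$ tests.
\item Every policy of cost at most $m/200$ has risk at least $\rho+\Delta$.
\end{enumerate}
The instances have a uniform prior on $n=2m$ hypotheses and $\log N=O(\log^6m)$. Each test is a binary function of $\Theta$, flipped independently at a common noise rate.
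\end{theorem}

\begin{proof}
Take $\mathcal P$, $s=2^D$ and $w$ from Theorem~\ref{thm:pattern}, and put $m=s$. Let $v_1,\dots,v_s$ be the vectors of $\mathbb F_2^{D+1}$ with first coordinate one. Let $\Theta$ be uniform on $\mathbb F_2^{D+1}$, and put $\chi_t(\theta)=(-1)^{\langle v_t,\theta\rangle}$. Choose an integer power of two $\beta$ with
\[
\tfrac1{32}<\beta^2swD^2\le\tfrac18 .
\]
The test $X_t$ equals $\chi_t(\Theta)$ with probability $(1+\beta)/2$, and $-\chi_t(\Theta)$ otherwise. The actions are the patterns, scored by the fraction of labels that they predict wrongly:
\[
\ell(a,\theta)=\frac12-\frac1{2|a|}\sum_{t\in\dom a}a_t\chi_t(\theta).
\]
Add a null action of constant loss $1/2$. For this action, averages over $\dom a$ are read as zero.

\emph{Change of measure.} Let $Q$ be the uniform law on $\{\pm1\}^s$. The density of $X$ given $\theta$ with respect to $Q$ is $L_\theta(x)=\prod_u(1+\beta x_u\chi_u(\theta))$. A policy with output $a$ therefore has risk
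\[
R=\frac12-\frac12\,\E_Q\Big[\frac1{|a|}\sum_{t\in\dom a}a_tF_t(X)\Big],
\]
where, by orthogonality of characters,
\[
F_t(x)=\E_\Theta\big[\chi_t(\Theta)L_\Theta(x)\big]
=\sum_{S\subseteq[s]:\ \sum_{u\in S}v_u=v_t}\beta^{|S|}\prod_{u\in S}x_u .
\]

\emph{The nonlinear terms are small.} Every set $S$ in this sum has odd size, and the only singleton is $\{t\}$. Write $F_t=\beta x_t+G_t$. At most $\binom s{j-1}/j\le s^{j-1}/j!$ sets of size $j$ occur, because any $j-1$ of their elements determine the last one.

Bonami's inequality \cite[Chapter 9]{odonnell} states that $\|f\|_p^2\le\sum_S(p-1)^{|S|}\hat f(S)^2$ for $p\ge2$ and real functions $f$ on the uniform cube. Apply it with $p=D$, and put $z=D\beta^2s\le1$. Then
\[
\|G_t\|_D^2\le D\beta^2\sum_{j\ge3}\frac{z^{j-1}}{j!}\le\frac{D\beta^2z^2}4 .
\]
Since $s^{1/D}=2$,
\[
\E_Q\max_t|G_t|\le2\max_t\|G_t\|_D\le\beta\sqrt D\,z\le\frac\beta{8w}.
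\]

\emph{Risk as a pattern score.} Let $I$ be the set of tests performed, and define
\[
Z=\frac1{|a|}\sum_{t\in I\cap\dom a}a_tX_t .
\]
Under $Q$, unread coordinates have mean zero given the history and the internal randomness. Consequently
\begin{equation}
\label{eq:score}
\Big|R-\frac12+\frac\beta2\E_QZ\Big|\le\frac\beta{16w}.
\end{equation}
Here $Z=1$ if the output is a pattern that has been found, and $Z\le1-1/w$ otherwise. Set
\[
\rho=\frac12-\frac\beta2+\frac\beta{16w},\qquad\Delta=\frac\beta{4w}.
\]
In the satisfiable case the reader achieves $Z=1$ on every $x$, so its risk is at most $\rho$.

In the unsatisfiable case, take a policy of cost at most $s/200$. It performs more than $s/4$ tests with probability at most $1/50$. Since $\E_Q(L_\theta-1)^2=(1+\beta^2)^s-1=o(1)$ for every $\theta$, the law of $X$ is within $o(1)$ of $Q$ in total variation. Under $Q$, the policy thus finds a pattern with probability at most $1/50+o(1)+1/s\le1/4$. Hence $\E_QZ\le1-3/(4w)$, and \eqref{eq:score} gives
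\[
R\ge\frac12-\frac\beta2+\frac{5\beta}{16w}=\rho+\Delta.\qedhere
\]
\end{proof}

\subsection{Thresholds for efficient policies}

An \emph{efficient policy} is a randomized algorithm that receives an instance, any parameters $k$ and $\varepsilon$, and the current history. It chooses its next step in time polynomial in $N$ and $1/\varepsilon$.

\begin{corollary}[Lower bounds]
\label{cor:lower}
Assume $\mathrm{NP}\not\subseteq\mathrm{BPTIME}(2^{\mathrm{polylog}})$. For any constants $\gamma\in(0,1)$ and $c\ge1$, no efficient policy has any of the following guarantees.
\begin{enumerate}
\item Risk zero and cost at most $(\OPT\cdot\log N)^c(m+n)^{1-\gamma}$ on all feasible instances.
\item Risk at most $\varepsilon$ and cost at most $(k\log N)^c\varepsilon^{-1+\gamma}$ whenever $R_k=0$.
\item Risk at most $R_k+\varepsilon$ and cost at most $(k\log N)^c\varepsilon^{-2+\gamma}$ on all instances.
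\end{enumerate}
\end{corollary}

\begin{proof}
Use the exponent $\gamma'=\gamma/(4c)$ in the gap theorems. For the first two statements apply Theorem~\ref{thm:cert}, with $\rho=0$ and $\Delta=1/(2m)$. For the third apply Theorem~\ref{thm:risk}. Run the policy with $k=\lfloor m^{\gamma'}\rfloor$ and $\varepsilon=\Delta/4$.

On instances of the first kind, its cost is at most $m^{1-\gamma/4}(\log m)^{O(1)}=o(m)$ and its risk is at most $\rho+\Delta/4$. On instances of the second kind, its cost exceeds $m/200$ or its risk is at least $\rho+\Delta$. Polynomially many simulated runs estimate the cost within $m/1000$ and the risk within $\Delta/8$, with high probability. This separates the two kinds and decides 3SAT in randomized quasi-polynomial time.
\end{proof}

None of the three exponents can be increased. The next proposition is proved in Appendix~\ref{app:upper}. Its second part uses the familiar information-gain rule, studied under additional noise assumptions in \cite{chkk}.

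\begin{proposition}[Matching upper bounds]
\label{prop:upper}
Efficient policies achieve the following.
\begin{enumerate}
\item Risk zero and cost $O(\min\{m,n\})\cdot\OPT$ on feasible instances.
\item For $k\ge1$ and $\eta\in(0,1]$, cost $O(k\log n/\eta)$ and risk at most $(\sqrt{R_k}+4\sqrt\eta)^2$.
\end{enumerate}
\end{proposition}

Taking $\eta=\varepsilon/16$ when $R_k=0$, and $\eta=(\varepsilon/12)^2$ in general, gives the following comparison.

\begin{center}
\begin{tabular}{lll}
\toprule
\textbf{Goal} & \textbf{Achievable cost} & \textbf{Excluded cost}\\
\midrule
Certification & $O(\min\{m,n\})\cdot\OPT$ & $(m+n)^{1-\gamma}\cdot\OPT$\\
Risk $\varepsilon$ when $R_k=0$ & $O(k\log n)\cdot\varepsilon^{-1}$ & $(k\log N)^c\cdot\varepsilon^{-1+\gamma}$\\
Risk $R_k+\varepsilon$ & $O(k\log n)\cdot\varepsilon^{-2}$ & $(k\log N)^c\cdot\varepsilon^{-2+\gamma}$\\
\bottomrule
\end{tabular}
\end{center}

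The hard instances above have quasi-polynomially many actions in terms of $n$. Under a stronger assumption, Lemma~\ref{lem:sensor} also gives an almost polynomial gap in the full input length. The proof is in Appendix~\ref{app:dks}.

\begin{proposition}[Polynomially many actions]
\label{prop:dks}
Assume the randomized exponential time hypothesis. For some constant $c$, no efficient policy of risk zero has cost at most $N^{1/(\log\log N)^c}\cdot\OPT$ on all feasible instances. This holds already for sensor instances with $N=n^{O(1)}$.
\end{proposition}

\section{Discussion and limitations}
\label{sec:discussion}

The hardness comes from choosing tests. In every instance above, the posterior and its Bayes action can be computed exactly in polynomial time, and any efficient policy can be evaluated accurately by simulation. The lower bounds apply to policies that know the loss and may use it in any way.

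The results have three limitations. First, they are worst-case statements that rest on complexity assumptions stronger than $\mathrm P\ne\mathrm{NP}$. Second, the exponents are tight in $m$, $n$ and $\varepsilon$, but the best dependence on the number of actions is not determined. Third, the noise rate in Theorem~\ref{thm:risk} tends to $1/2$, and the losses have many actions that are good for the same hypotheses. The theorems make no claim about a fixed noise rate or about ordinary classification loss.

\section{Conclusion}
\label{sec:conclusion}

With noisy tests and a general loss, a very short adaptive experiment may determine an optimal action while every efficiently computable one uses a constant fraction of all tests. Under a standard complexity assumption, the approximation threshold for certification is $n^{1-o(1)}$. For excess risk $\varepsilon$, the optimal exponent of $1/\varepsilon$ in the testing overhead is two in general, and one when the benchmark has risk zero. Nonmyopic planning in polynomial time cannot improve on the worst-case exponents of greedy rules.

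\appendix

\section{Proof of the pattern-search theorem}
\label{app:pattern}

The proof has three steps. The formula is first turned into short certificates inside a large random table. The table is then simulated by $s$ coins. Finally, the certificates are written as patterns on those coins.

\subsection{Certificates in a random table}
\label{app:cert}

The PCP theorem \cite{as,almss} gives a constant $\alpha\in(0,1)$ and a polynomial-time map from $\psi$ to a 3CNF formula $\varphi$ with two properties. If $\psi$ is satisfiable, so is $\varphi$. Otherwise, every assignment violates at least an $\alpha$ fraction of the clauses of $\varphi$. By adding dummy variables, repeating clauses cyclically and halving $\alpha$, assume that $\varphi$ has exactly $M=2^d\ge|\psi|$ variables and $M$ clauses. Set
\[
D=\lceil2/\gamma\rceil d,\qquad s=2^D,\qquad B=\lceil4D/\alpha\rceil,\qquad\lambda=Bd .
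\]
Then $M\le s^{\gamma/2}$ and $\lambda=O(D^2)$. Both $2^{-\lambda}$ and $(1-\alpha)^B$ are at most $s^{-4}$.

A \emph{label} is a string in $\{0,1\}^\lambda$. Place the variables at the leaves of a complete binary tree of depth $d$. An \emph{address} is either a triple $(v,y_0,y_1)$, with $v$ an internal node and $y_0,y_1$ labels, or a pair $(\star,y)$, with $y$ a label. The set $\mathcal U$ of addresses has size at most $M2^{2\lambda}\le2^{3\lambda}$. An \emph{entry} is an address together with a label, called its value. A \emph{table} is a set of entries with distinct addresses.

An \emph{opening} of a variable under a label $y$ consists of $d$ entries along the path from the root to that variable. The root is given the label $y$. The entry at a node $v$ has an address $(v,y_0,y_1)$ and has the label of $v$ as its value. The next node on the path is given the label $y_0$ if it is the left child, and $y_1$ otherwise. The opening assigns to the variable the first bit of the label of its leaf.

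A \emph{certificate} is a table made up of the following entries.
\begin{itemize}
\item One entry with an address $(\star,y)$, called the challenge. Its value is read as a list of $B$ clause indices.
\item For each listed clause, an opening under $y$ that assigns one of its variables a value satisfying that clause.
\end{itemize}
A certificate has at most $1+Bd=\lambda+1$ entries.

Call a random sequence of entries \emph{fresh} if its addresses are distinct and each value is uniform, conditionally on the earlier entries and on the existence and address of the current entry.

\begin{lemma}
\label{lem:cs}
If $\varphi$ is satisfiable, there is an adaptive strategy whose $M$ queries to any function $\mathcal U\to\{0,1\}^\lambda$ produce a table containing a certificate. If $\varphi$ is unsatisfiable, a fresh sequence of at most $s$ entries contains a certificate with probability at most $1/s$.
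\end{lemma}

\begin{proof}
Given a satisfying assignment, label each leaf by $\lambda$ copies of its truth value. Working upward, label each internal node $v$ by the value at $(v,y_0,y_1)$, where $y_0,y_1$ are the labels of its children. Then query $(\star,y)$ for the root label $y$. These $M$ entries open every variable to its value in the assignment, so they contain a certificate.

Now let $\varphi$ be unsatisfiable. Call the $i$th entry \emph{coincident} if its value equals an earlier value, or equals a label occurring in one of the first $i$ addresses. At most $3s$ labels are involved, so some entry is coincident with probability at most $3s^22^{-\lambda}\le3/s^2$.

If the $i$th address is $(\star,y)$, define an assignment $A_i$ as follows. Each variable takes the value given by its lexicographically first opening under $y$ among the first $i-1$ entries, and is false if there is none. Call the entry \emph{lucky} if $A_i$ satisfies all $B$ clauses listed in its value. Since $A_i$ is determined before that value is drawn, some entry is lucky with probability at most $s(1-\alpha)^B\le s^{-3}$.

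Suppose that no entry is coincident and that the sequence contains a certificate whose challenge is the $i$th entry, with address $(\star,y)$. In each opening of the certificate, the root entry has value $y$. This label occurs in the $i$th address, so the root entry precedes the $i$th entry. Similarly, the value of each further entry of the opening occurs in the address of the entry above it, so it precedes that entry. The whole opening therefore lies among the first $i-1$ entries.

All values are distinct, so each variable has at most one opening under $y$. The openings of the certificate thus agree with $A_i$, and the $i$th entry is lucky. The total probability is at most $3/s^2+1/s^3\le1/s$.
\end{proof}

\subsection{Simulating the table with few coins}
\label{app:condense}

Identify $x\in\{\pm1\}^s$ with $\xi\in\mathbb F_2^s$ through $x_t=(-1)^{\xi_t}$. Let $r$ be the power of two with $1000\lambda\le s/r<2000\lambda$. For each $(u,j)\in\mathcal U\times[\lambda]$, draw a vector $g_{u,j}\in\mathbb F_2^s$. All coordinates of all these vectors are independent, and each equals one with probability $1/r$. This is the only randomness in the reduction. Define
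\[
O_\xi(u)=\big(\langle g_{u,j},\xi\rangle\big)_{j\in[\lambda]} .
\]
For $S\subseteq\mathcal U\times[\lambda]$, let $g_S=\sum_{(u,j)\in S}g_{u,j}$, and let $\|S\|$ be the number of distinct addresses occurring in $S$.

\begin{lemma}
\label{lem:vectors}
With probability $1-o(1)$, the following hold.
\begin{enumerate}
\item[(a)] Every $g_{u,j}$ has Hamming weight at most $4000\lambda$.
\item[(b)] If $1\le\|S\|\le r$, then $g_S\ne0$.
\item[(c)] If $r<\|S\|\le2r$, then $g_S$ has weight greater than $s/4$.
\end{enumerate}
\end{lemma}

\begin{proof}
There are at most $2^{4\lambda}$ vectors, each of mean weight $s/r$. By the Chernoff bound, each exceeds twice its mean with probability at most $e^{-1000\lambda/3}$. This gives (a).

At most $(|\mathcal U|2^\lambda)^i\le2^{4\lambda i}$ sets $S$ have $\|S\|=i$. For such a set, the coordinates of $g_S$ are independent, and each equals one with probability
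\[
\frac{1-(1-2/r)^{|S|}}2\ge\frac{1-e^{-2i/r}}2\ge\frac25\min\{1,i/r\}.
\]
For $i\le r$, the probability that $g_S=0$ is therefore at most $e^{-2is/(5r)}\le e^{-400\lambda i}$. Summing over $S$ gives (b). For $i>r$, Hoeffding's inequality bounds the probability of weight at most $s/4$ by $e^{-0.045s}$. At most $2\cdot2^{8\lambda r}\le2\cdot2^{0.008s}$ sets have $\|S\|\le2r$, which gives (c).
\end{proof}

Fix vectors with these three properties.

\begin{lemma}
\label{lem:closure}
Let an $(s/4)$-reader run on a uniform $\xi$. There is a fresh sequence of at most $s$ entries of the form $(u,O_\xi(u))$ that includes every address $u$ for which the reader reads all of $\supp g_{u,1}$.
\end{lemma}

\begin{proof}
For $I\subseteq[s]$ with $|I|\le s/4$, put
\[
\mathcal V(I)=\{S:\ \|S\|\le2r,\ \supp g_S\subseteq I\},
\]
and let $J(I)$ be the set of addresses occurring in members of $\mathcal V(I)$.

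By (c), every member of $\mathcal V(I)$ has $\|S\|\le r$. Hence $\mathcal V(I)$ is closed under symmetric difference and is a vector space over $\mathbb F_2$. A pair $(u,j)$ that belongs to one member of this space belongs to exactly half of its members. The average of $\|S\|$ over the space is therefore at least $|J(I)|/2$, and
\[
|J(I)|\le2r\le s.
\]
The map $J$ is monotone, and $J(\emptyset)=\emptyset$ by (b). If $\supp g_{u,1}\subseteq I$, then $\{(u,1)\}\in\mathcal V(I)$, so $u\in J(I)$.

Let $W(I)$ be the span of the unit vectors $e_t$ with $t\in I$ and the vectors $g_{u,j}$ with $u\in J(I)$. Suppose $I\subseteq I'$ and $|I'|\le s/4$. Then the vectors $g_{u,j}$ with $u\in J(I')\setminus J(I)$ are linearly independent modulo $W(I)$. Indeed, a dependence would give a set $S\subseteq J(I')\times[\lambda]$ that contains an address outside $J(I)$ and has $\supp g_S\subseteq I$. Since $\|S\|\le|J(I')|\le2r$, this set would lie in $\mathcal V(I)$, contradicting the definition of $J(I)$.

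Now follow the reader. Suppose it has read $I$ and has chosen coordinate $t$ to read next. First reveal $O_\xi(u)$ for the addresses $u\in J(I\cup\{t\})\setminus J(I)$, one at a time in a fixed order, and append these entries to the sequence. Then reveal $\xi_t$.

Everything revealed is a linear functional of $\xi$, chosen on the basis of earlier revelations. At each moment, $\xi$ is thus conditionally uniform on the affine subspace that they define. By the independence just proved, the $\lambda$ functionals of each new address are linearly independent modulo all earlier functionals. Its value is therefore conditionally uniform. The sequence is fresh, and its set of addresses is $J(I)$ for the final set $I$.
\end{proof}

\subsection{The list of patterns}

\begin{proof}[Proof of Theorem~\ref{thm:pattern}]
Draw the vectors, and abort if (a) fails. For each certificate, let $T$ be the union of the supports of the vectors $g_{u,j}$, over its addresses $u$ and all $j\in[\lambda]$. Add to $\mathcal P$ every assignment to the coins in $T$ under which $O_\xi$ agrees with the certificate.

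The set $T$ is nonempty by (b), and by (a) it has size at most
\[
w=4000\lambda^2(\lambda+1)=O(D^6).
\]
There are $2^{O(\lambda^2)}$ tables with at most $\lambda+1$ entries, and each contributes at most $2^w$ patterns. The list can therefore be built in time $2^{O(D^6)}$.

If $\psi$ is satisfiable, run the strategy of Lemma~\ref{lem:cs} on $O_\xi$, reading the supports of all $\lambda$ vectors for each query. This reads at most $4000\lambda^2M\le s^\gamma$ coins and finds a pattern for every $\xi$.

If $\psi$ is unsatisfiable, consider an $(s/4)$-reader. Whenever it finds a pattern, the fresh sequence of Lemma~\ref{lem:closure} contains the certificate from which that pattern was built. By Lemma~\ref{lem:cs}, this has probability at most $1/s$.
\end{proof}

\section{Proofs of the complementary bounds}
\label{app:other}

\subsection{Upper bounds}
\label{app:upper}

Fix a history with posterior $\mu$. Given this history, the unused tests are still independent given $\Theta$, with their original laws $P_{t,\theta}$. Let $Q_t=\sum_\theta\mu(\theta)P_{t,\theta}$, and let $\iota_t$ be the mutual information between $\Theta$ and $X_t$ under $\mu$, in nats. The following lemma rests on an adaptive subadditivity property of Hellinger distance, versions of which appear in \cite{jayram,fhqr}.

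\begin{lemma}
\label{lem:decouple}
Suppose $\iota_t\le\eta/k$ for every unused test, and take a decision tree of depth at most $k$ on these tests. Let $P$ be the joint law of $\Theta$ and the leaf. Let $Q$ be the law of the leaf when the outcomes are drawn independently from the laws $Q_t$. Then every $[0,1]$-valued function $f$ of the hypothesis and the leaf satisfies
\[
\big|\sqrt{\E_Pf}-\sqrt{\E_{\mu\otimes Q}f}\big|\le4\sqrt\eta .
\]
\end{lemma}

\begin{proof}
Write $h^2(p,q)=1-\sum\sqrt{pq}=\frac12\|\sqrt p-\sqrt q\|_2^2$. Fix $\theta$, and put $d_t=h^2(P_{t,\theta},Q_t)$. For a node $v$, let $\sigma_v$ be the sum of $d_t$ over the tests leading to $v$. Let $p_v$ and $q_v$ be the probabilities of reaching $v$ under $\theta$ and under $Q$. Put $\bar\sigma=\E_Q\sigma_{\mathrm{leaf}}$. The proof uses the elementary inequality
\begin{equation}
\label{eq:amgm}
\sqrt{p_vq_v}\le2q_v+\tfrac14(\sqrt{p_v}-\sqrt{q_v})^2 .
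\end{equation}

Cut the tree just before any test that would make $\sigma$ exceed $1/2$. Let $h_0^2$ be the squared Hellinger distance between the two leaf laws of the cut tree. For a leaf $v$ of that tree, let $\omega_v=\prod(1-d_t)\ge1-\sigma_v$, with the product taken along its path. The numbers $\sqrt{p_vq_v}/\omega_v$ sum to one, because they are the leaf probabilities under the outcome laws $\sqrt{P_{t,\theta}Q_t}/(1-d_t)$. By \eqref{eq:amgm},
\[
h_0^2=\sum_v\sqrt{p_vq_v}\,(\omega_v^{-1}-1)
\le\sum_v\sqrt{p_vq_v}\,\min\{1,2\sigma_v\}
\le4\bar\sigma+\tfrac12h_0^2 .
\]
Thus $h_0^2\le8\bar\sigma$. By Markov's inequality, the nodes at which a cut was made have total $Q$-probability at most $2\bar\sigma$. Using \eqref{eq:amgm} again, the squared distance for the uncut tree is at most
\[
h_0^2+\sum_{v\text{ cut}}\sqrt{p_vq_v}\le\tfrac32h_0^2+4\bar\sigma\le16\bar\sigma .
\]

Since $2h^2\le\mathrm{KL}$, the $\mu$-average of $d_t$ is at most $\iota_t/2$. The law $Q$ does not depend on $\theta$, so the $\mu$-average of $\bar\sigma$ is at most $\eta/2$. Therefore $h^2(P,\mu\otimes Q)\le8\eta$. The triangle inequality for the vectors $\sqrt{fP}$ and $\sqrt{f(\mu\otimes Q)}$ completes the proof.
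\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:upper}]
The policies are described with exact mutual informations. Computing these to within a constant factor changes only the constants in the costs.

\emph{Approximate risk.} While some unused test has $\iota_t>\eta/k$, perform one such test. Then output a Bayes action. Each test lowers the expected posterior entropy by more than $\eta/k$, so the cost is at most $k\ln n/\eta$.

Take a deterministic policy attaining $R_k$. Condition on the final history, and substitute the known outcomes into that policy. Apply Lemma~\ref{lem:decouple} to the resulting tree, with $f$ equal to its loss. Under $\mu\otimes Q$ its action is independent of $\Theta$, so $\E_{\mu\otimes Q}f$ is at least the posterior Bayes risk. That risk is therefore at most $(\sqrt{\E_Pf}+4\sqrt\eta)^2$. The average of $\E_Pf$ over histories is $R_k$, and Jensen's inequality gives the claim.

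\emph{Certification.} If the empty history is certified, stop. Otherwise $\OPT\ge1$, so performing all tests has ratio at most $m$.

For the ratio $O(n)$, let $\zeta_t$ be the posterior probability that the outcome of test $t$ is impossible under some hypothesis in $\supp\mu$. Until the history is certified, perform an unused test maximizing $\iota_t+\zeta_t$. The entropy of $\mu$ plus $|\supp\mu|$ lies in $[0,2n]$, and test $t$ lowers its expectation by at least $\iota_t+\zeta_t$.

Let $T^*$ be the number of tests used by a deterministic optimal policy on the same outcomes, and put $\eta=1/50$. For $j\ge0$, let $\tau_j$ be the first time at which the history is uncertified and $\max_t(\iota_t+\zeta_t)\le\eta2^{-j}$. Condition on the history at time $\tau_j$. Truncate the optimal policy after $2^j$ tests and substitute the known outcomes.

If $T^*\le2^j$, some new outcome in this tree must exclude a hypothesis in $\supp\mu$, since every action has positive loss somewhere on that support. This event has $Q$-probability at most $\eta$. By Lemma~\ref{lem:decouple}, its true probability is at most $25\eta=1/2$. Hence
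\[
\Pr(\tau_j<\infty)\le2\Pr(T^*>2^j).
\]
The expected number of tests before $\tau_0$ is at most $2n/\eta=100n$. Given $\tau_j<\infty$, the expected number from $\tau_j$ until $\tau_{j+1}$ or termination is at most $100n\,2^{j+1}$. The total cost is at most
\[
100n\Big(1+\sum_{j\ge0}2^{j+2}\Pr(T^*>2^j)\Big)\le100n\,(1+8\,\E T^*)\le900n\cdot\OPT.\qedhere
\]
\end{proof}

\subsection{Polynomially many actions}
\label{app:dks}

Manurangsi \cite{manurangsi} proved the following for some constant $c_0>0$. Given a graph on $V$ vertices and an integer $\kappa\le V$, put $\delta=V^{-1/(\log\log V)^{c_0}}$. Under the exponential time hypothesis, no polynomial-time algorithm distinguishes graphs with a $\kappa$-clique from graphs in which every $\kappa$ vertices span at most $\delta\binom\kappa2$ edges. The proof is a reduction from 3SAT, so the randomized hypothesis excludes randomized algorithms as well.

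\begin{proof}[Proof of Proposition~\ref{prop:dks}]
Assume $\binom\kappa2\ge1/\delta$, since otherwise graphs of the second kind have no edges. Let $2^b$ be the largest power of two not exceeding $\binom\kappa2/(3\ln V)$. Take $s=V^3$ coins, and give each vertex its own $b$ coins, called its color. For each edge and each color, list the pattern in which both endpoints have that color. The sensor instance of this list has $n=3V^3$ and $N=V^{O(1)}$.

If there is a $\kappa$-clique, read its colors. They are all distinct with probability at most $\exp(-\binom\kappa22^{-b})\le1/s$, and in that case perform all $s$ tests $Y_t$. Hence $\OPT\le\kappa b+1$.

For a graph of the second kind, put $K=\kappa\lfloor\delta^{-1/3}\rfloor\le s/4$. By averaging, any set of at most $K$ vertices spans at most $\delta K^2$ edges. Reveal the whole color of a vertex when a $K$-reader first touches it. This color agrees with that of any given earlier neighbor with probability $2^{-b}$. The reader therefore finds a pattern with probability at most
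\[
\delta K^22^{-b}=O(\delta^{1/3}\log V)\le1/8 .
\]
Lemma~\ref{lem:sensor} gives $\OPT>K/25$.

The two cases differ by a factor $\Omega(\delta^{-1/3}/\log V)$, which grows faster than $N^{1/(\log\log N)^{c_0+1}}$. Estimating by simulation the cost of a policy with the latter ratio would distinguish them.
\end{proof}

\end{document}
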